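\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\quad}

\title{The Price of Calibrating Synthetic Survival Data:\\ From One Cox Model to Many Adjustment Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration adjusts a generator of synthetic survival data so that it returns the Cox estimate of the original sample. Liu, Zhao and Li showed that, for one prespecified model, this can be done without slowing the generator's Wasserstein convergence rate $r_n$. We determine how far this extends when one generator must serve many submodels. All distributions are required to have bounded sub-Gaussian covariates, a bounded follow-up density, and nondegenerate risk sets and information. For $n$ records and $p=(\log n)^{\kappa}$ covariates, $\kappa>1$, we construct a proportional hazards model and a list of at most $n^{1+o(1)}$ submodels for which matching all estimates to within $n^{-1/2-\rho}$ forces a Wasserstein error of at least $\min\{1,n^{\rho(\kappa-1)-1/2}\}\,n^{-o(1)}$. When $\rho<1/2$ and $\rho(\kappa-1)<1/2$, this exponent is attained for every list of polynomial size, under a tail condition on the log hazards. It follows that, for $r_n=n^{-\rho}$ with $0<\rho<1/2$, the calibration conditions of Liu, Zhao and Li have the sharp worst-case threshold $\kappa=1/(2\rho)$ for polynomial lists, and $\kappa=\min\{2,1/(2\rho)\}$ for the list of all submodels. Exact calibration can destroy every polynomial rate as soon as $p/\log n\to\infty$.
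\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Synthetic patient records are released so that people other than the data holder can analyze them. The holder usually does not know which model those people will fit. A useful release should therefore resemble the population and also reproduce the original results over a range of reasonable analyses.

For time-to-event outcomes, these analyses are typically Cox regressions \citep{cox1972} that differ in their adjustment variables. The choice matters, and it is sometimes explored exhaustively: \citet{patel2015} fitted $8{,}192$ Cox models per exposure to NHANES data, one for each subset of thirteen adjustment variables.

\citet{liu2026} recently developed a theory of Cox inference from synthetic data for a single model of fixed dimension. Suppose that a generator has Wasserstein error $O_p(r_n)$, where $r_n\ge n^{-1/2}$. Their Theorem~6 transfers this rate to corrected $p$-values, given a large synthetic sample from a calibrated distribution $\overline P_n$ such that
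\begin{equation}
\bigl\|U_{\overline P_n}\{\beta(P_n)\}\bigr\|=O_p(r_n/\sqrt n),
\qquad
W_1(\overline P_n,P_0)=O_p(r_n).
\label{eq:lzl}
\end{equation}
Here $U$ is the Cox score, $\beta(P_n)$ is the original estimate, and $P_0$ is the population. Their Theorem~7 shows that an exponential tilt achieves \eqref{eq:lzl}, with a score that is exactly zero. For one model, calibration thus costs nothing in rate.

We ask whether one distribution can satisfy \eqref{eq:lzl} for many submodels at once. For least squares, matching $O(p^2)$ first and second moments reproduces every regression on a subset of $p$ covariates. We show that Cox regression behaves very differently. The two requirements in \eqref{eq:lzl} can be incompatible when $p$ is only a power of $\log n$, however the calibration is done and even if $P_0$ is known.

Our results concern distributions in a regularity class that extends the one of \citet{liu2026} to growing $p$ (Assumptions~\ref{ass:x}--\ref{ass:info}). There are three contributions.

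\noindent\textbf{A lower bound for every calibration method.} In a randomized trial with binary risk factors and proportional hazards, we bound from below the Wasserstein error of any regular distribution that reproduces the treatment estimates across an explicit list of adjustment sets. If $p/\log n\to\infty$, the example can be chosen so that exact calibration rules out every polynomial rate.

\noindent\textbf{The exact exponent.} For $p=(\log n)^\kappa$ and accuracy $n^{-1/2-\rho}$, the worst-case cost over lists of polynomial size is $n^{\rho(\kappa-1)-1/2+o(1)}$, provided that $\kappa>1$, $0<\rho<1/2$ and $\rho(\kappa-1)<1/2$. The upper bound needs a tail condition on the log hazards, but no submodel has to be correctly specified.

\noindent\textbf{Sharp dimension thresholds.} Let $r_n=n^{-\rho}$ with $0<\rho<1/2$. Under the same tail condition, \eqref{eq:lzl} can always be met uniformly over a polynomial list if $\kappa<1/(2\rho)$, and this is false if $\kappa>1/(2\rho)$. For the list of all submodels, the threshold is $\min\{2,1/(2\rho)\}$.

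Section~\ref{sec:background} gives the setup and reviews earlier work. Section~\ref{sec:lower} presents the lower bound, and Section~\ref{sec:upper} the matching upper bound and the thresholds. Section~\ref{sec:dis} discusses limitations. All proofs are in Appendix~\ref{app:proof}.

\section{Background and Related Work}
\label{sec:background}

\subsection{Problem Setup and Notation}

A record is $(X,Y,\Delta)\in[-1,1]^p\times[0,1]\times\{0,1\}$, where $Y$ is the follow-up time and $\Delta$ the event indicator. Let $P_n$ be the empirical distribution of $n$ independent records from $P_0$. Both $p$ and $P_0$ may depend on $n$. We write $P[f]=\int f\,dP$, $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean norm. The distance $W_1$ uses the ground metric $\|x-x'\|+|y-y'|+|\delta-\delta'|$.

For a distribution $P$, let $F_P(dt)=P(Y\in dt,\Delta=1)$ and
\[
S_P^{(j)}(b,t)=P\bigl[X^{\otimes j}e^{b^\top X}\ind(Y\ge t)\bigr],
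\qquad
\overline X_P=S_P^{(1)}/S_P^{(0)},
\qquad
V_P=S_P^{(2)}/S_P^{(0)}-\overline X_P\overline X_P^\top .
\]
The partial log-likelihood $\ell_P(b)=P[\Delta\{b^\top X-\log S_P^{(0)}(b,Y)\}]$ is concave. Its score and information are
\[
U_P(b)=P[\Delta X]-\int\overline X_P(b,t)\,F_P(dt),
\qquad
J_P(b)=\int V_P(b,t)\,F_P(dt).
\]
A \emph{submodel} is a nonempty set $A\subseteq[p]$. Its coefficient $\beta_A(P)$ is the unique maximizer of $\ell_P$ among vectors supported on $A$, when there is one, and $U_{P,A}$ consists of the coordinates of $U_P$ in $A$. We put $\beta(P)=\beta_{[p]}(P)$.

Let $\cP(K)$ be the class of distributions $P$ that satisfy the following three conditions. The constant $K$ never depends on $n$.

\begin{assumption}[Sub-Gaussian covariates]\label{ass:x}
$P[e^{u^\top X}]\le Ke^{K\|u\|^2}$ for all $u\in\mathbb R^p$.
\end{assumption}

\begin{assumption}[Follow-up]\label{ass:y}
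$Y$ has a density bounded by $K$ on $[0,1)$, $P(Y=1)\ge1/K$, and $P(Y=1,\Delta=1)=0$.
\end{assumption}

\begin{assumption}[Identification]\label{ass:info}
$J_P(0)\succeq I/K$, and $\beta(P)$ exists with $\|\beta(P)\|\le K$.
\end{assumption}

For fixed $p$, Assumption~\ref{ass:x} follows from boundedness, and the three conditions correspond to Assumptions~1--6 of \citet{liu2026}. As in their Theorem~6, the calibrated distribution is required to be regular too.

\begin{definition}[Score residual and calibration cost]
For a list $\cA$ of submodels, let
\[
c_n(Q;\cA)=\max_{A\in\cA}\bigl\|U_{Q,A}\{\beta_A(P_n)\}\bigr\|,
\]
with the value $\infty$ if some $\beta_A(P_n)$ does not exist. The cost of calibration at tolerance $\varepsilon\ge0$ is
\[
\cC_n(\varepsilon;\cA,K)=\inf\bigl\{W_1(Q,P_0):Q\in\cP(K),\ c_n(Q;\cA)\le\varepsilon n^{-1/2}\bigr\}.
\]
\end{definition}

The infimum is taken after the data are seen, so a lower bound on $\cC_n$ covers every way of training and calibrating a generator with values in $\cP(K)$. By Lemma~\ref{lem:regular} in the appendix, a small residual is equivalent, up to constants, to a small value of $\max_A\|\beta_A(Q)-\beta_A(P_n)\|$. Thus $\varepsilon$ measures disagreement on the scale of a standard error.

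\subsection{Related Work}

\noindent\textbf{Calibration to specified targets.}
Reweighting to match known quantities comes from survey sampling \citep{deville1992}. The closest work to ours is \citet{liu2026}. \citet{decruyenaere2024} debias a deep generator for a chosen estimand, and \citet{fuller2026} calibrate patient-level models to aggregate evidence. \citet{wang2026} calibrate a partially linear regression coefficient, and they point out the burden of repeating this for every new target. For linear models, \citet{burridge2003} generates data with the same sufficient statistics as the original. We know of no earlier lower bound on the distributional error caused by calibration to many Cox models.

\noindent\textbf{Limits on answering many queries.}
Accurate answers to many queries can be incompatible with privacy. \citet{kasi2010} prove this for contingency tables, using random matrices whose rows are entrywise products. \citet{kasi2013} extend such reconstruction attacks to logistic regression and other $M$-estimators. \citet{ding2026} give minimax rates for private synthetic data under smooth queries. Our random tensor has the product structure used by \citet{kasi2010}, but we impose no privacy constraint. The conflict here is between agreement with the sample and fidelity to the population.

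\noindent\textbf{Tools.}
The lower bound uses the tensor algebra of \citet{varopoulos1967} and the Wiener--L\'evy idea of carrying out analytic operations inside a Banach algebra. It also uses a Salem--Zygmund type estimate for random sums \citep{kahane1985}. The upper bound combines polynomial approximation of a likelihood, as in \citet{huggins2017}, with kernel ridge balancing weights, as in \citet{hirshberg2019}, and a Haar expansion in time. We prove the versions that we need.

\section{Lower Bound for Simultaneous Calibration}
\label{sec:lower}

\subsection{A Trial with Many Weak Risk Factors}

For $2d+1\le p$, define $P_0^{(d)}$ as follows. The $p$ covariates are independent uniform signs. One of them, $X_0$, is a treatment with no effect, and $2d$ others are risk factors. The vector $\beta_0$ equals $(2d)^{-1/2}$ on the risk factors and zero elsewhere. The event time has constant hazard $e^{\beta_0^\top X}$. The censoring time is the minimum of $1$ and an independent standard exponential variable. The full Cox model is correctly specified, and $P_0^{(d)}\in\cP(K_0)$ for an absolute constant $K_0$ (Lemma~\ref{lem:example}).

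Suppose that $d=kL$, where $L$ is a power of two. Arrange the risk factors in pairs $(X_{jm}^+,X_{jm}^-)$, indexed by a block $j\in[k]$ and a position $m\in[L]$. Let $h_1,\dots,h_L\in\{\pm1\}^L$ be the rows of a Hadamard matrix. For
\[
\theta=(r,\sigma)\in\Theta\coloneqq[L]^k\times\{\pm1\}^k,
\]
the submodel $A_\theta$ contains the treatment and one member of each pair. It contains $X_{jm}^+$ if $\sigma_jh_{r_j,m}=1$, and $X_{jm}^-$ otherwise. The list $\cA_{k,L}=\{A_\theta\}$ has $(2L)^k$ members. In the population they are indistinguishable, and each has treatment coefficient zero.

\subsection{The Cost of Calibration}

\begin{theorem}[Lower bound on the calibration cost]
\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $k=k_n\ge1$, and let $L=L_n\to\infty$ be a power of two, with $L^k\le n$ and $p=2kL+1\le n^{c_0}$. Let $P_0=P_0^{(kL)}$. For each $K$ there is $c>0$ such that, for every $\zeta>0$, with probability tending to one,
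\[
\cC_n\bigl\{(c/k)^{k/2};\cA_{k,L},K\bigr\}\ \ge\ p^{-C_0}n^{-\zeta}\sqrt{L^k/n}.
\]
The same lower bound holds for $W_1(Q,P_0)$ for all $Q\in\cP(K)$ whose treatment coefficients alone are within $(c/k)^{k/2}n^{-1/2}$ of those of $P_n$, in root mean square over $\cA_{k,L}$.
\end{theorem}

The proof examines the $k$-way interaction of the signs $\sigma_1,\dots,\sigma_k$ in the treatment coefficient. As a function of $r$, this interaction is a tensor with $L^k$ entries. In the original data it is pure sampling noise, and it is nearly orthogonal to every rank-one sign tensor. For a distribution close to $P_0$, it is a combination of such tensors with small total weight. To prove the latter fact we solve all the Cox equations at once in a Banach algebra. This controls the nonlinear terms of every order, which a calibration method might otherwise exploit.

Three choices of $k$ and $L$ give the following consequences.

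\begin{corollary}[Three levels of accuracy]
\label{cor:levels}
Fix $K$ and $\zeta>0$. In each case below there are a distribution $P_0=P_0^{(d)}$ and a deterministic list $\cA$ of at most $n^{1+o(1)}$ submodels for which the bound holds with probability tending to one.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Polynomial accuracy.} If $p\ge(\log n)^\kappa$ with $\kappa>1$, and $\rho>0$, then
\[
\cC_n(n^{-\rho};\cA,K)\ge n^{-\zeta}\min\{1,n^{\rho(\kappa-1)-1/2}\}.
\]
\item \textbf{Exact calibration.} If $p/\log n\to\infty$, then $\cC_n(0;\cA,K)\ge n^{-\zeta}$.
\item \textbf{First-order calibration.} If $p\ge n^a$ with $a>0$, then $\cC_n(\varepsilon;\cA,K)\ge n^{-\zeta}$ for some constant $\varepsilon>0$.
\end{enumerate}
\end{corollary}

Part (ii) limits the exact calibration in Theorem~7 of \citet{liu2026}. Part (iii) concerns their weaker Assumption~7, which asks for a residual $o_p(n^{-1/2})$ when the synthetic sample is at least as large as the original. With polynomially many covariates, even this requirement, imposed uniformly over a list, can rule out any given polynomial rate.

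\begin{remark}
Since $W_1\le(2\sqrt p+2)d_{\mathrm{TV}}$, Theorem~\ref{thm:lower} also holds in total variation, with a larger $C_0$.
\end{remark}

\section{Sharp Thresholds for Simultaneous Calibration}
\label{sec:upper}

\subsection{A Matching Upper Bound}

The upper bound needs one more condition, on the population only.

\begin{assumption}[Log hazards]\label{ass:haz}
Under $P_0$, the cause-specific hazards of censoring and of the event, $\lambda_0(t\mid x)$ and $\lambda_1(t\mid x)$, satisfy $|\log\lambda_\delta(t\mid x)|\le\chi(x)$ for $t\in[0,1)$, where $P_0[e^{\chi(X)^2/K}]\le K$.
\end{assumption}

Under Assumption~\ref{ass:x}, this holds, for a large enough constant, when the event and censoring times follow Cox models with coefficients of bounded norm and baseline hazards bounded away from zero and infinity. In particular it holds for $P_0^{(d)}$. It requires neither proportional hazards nor smoothness.

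\begin{theorem}[Upper bound on the calibration cost]
\label{thm:upper}
Let $\kappa\ge1$, $0<\rho<1/2$ and $\rho(\kappa-1)<1/2$. Suppose that $p\le(\log n)^\kappa$ and that $P_0\in\cP(K)$ satisfies Assumption~\ref{ass:haz}. Let $\cA$ be a deterministic list, and suppose that either $|\cA|=n^{O(1)}$ or $\kappa<2$. There is $K'$, depending only on $K$, such that for every $\zeta>0$, with probability tending to one,
\[
\cC_n(n^{-\rho};\cA,K')\le n^{\rho(\kappa-1)-1/2+\zeta}.
\]
\end{theorem}

The exponent matches Corollary~\ref{cor:levels}(i), and it has a simple origin. Approximating $e^{b^\top X}$ in $L^2$ to accuracy $n^{-\rho}$ takes polynomials of degree $k$, where $k!\approx n^{2\rho}$. They form a space of dimension about $p^k/k!\approx n^{2\rho(\kappa-1)}$. Each dimension carries sampling noise of size $n^{-1/2}$, which the generator has to absorb.

\subsection{The Dimension Thresholds}

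For the list of all submodels, the restriction $\kappa<2$ reflects a second obstruction. Beyond it, a single patient can dominate the risk sets of some submodel.

\begin{proposition}[An obstruction for the list of all submodels]
\label{prop:all}
Let $p\ge(\log n)^\kappa$ with $\kappa>2$, and let $\cA$ contain all submodels. There is a distribution $P_0=P_0^{(d)}$ with the following property. For all $K$ and $\zeta>0$ there is $c>0$ such that, with probability tending to one, every $Q\in\cP(K)$ with $W_1(Q,P_0)\le n^{-\zeta}$ has $c_n(Q;\cA)\ge c$.
\end{proposition}

We can now answer the question posed in the introduction. The simultaneous form of \eqref{eq:lzl} is
\begin{equation}
c_n(\overline P_n;\cA)=O_p(r_n/\sqrt n),
\qquad
W_1(\overline P_n,P_0)=O_p(r_n).
\label{eq:sim}
\end{equation}

\begin{corollary}[Sharp thresholds]
\label{cor:threshold}
Let $r_n=n^{-\rho}$ with $0<\rho<1/2$. Put $\kappa^*=1/(2\rho)$ for deterministic lists of polynomial size, and $\kappa^*=\min\{2,1/(2\rho)\}$ for the list of all submodels.
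\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Below the threshold.} Let $p\le(\log n)^\kappa$ with $\kappa<\kappa^*$, and let $P_0\in\cP(K)$ satisfy Assumption~\ref{ass:haz}. For any list of the given kind and any generator with $W_1(\widehat P_n,P_0)=O_p(r_n)$, there is $\overline P_n\in\cP(K')$ that satisfies \eqref{eq:sim}. It is defined from $\widehat P_n$, the data, $\cA$, $K$ and $\rho$.
\item \textbf{Above the threshold.} Let $p\ge(\log n)^\kappa$ with $\kappa>\kappa^*$. There are a distribution $P_0=P_0^{(d)}$ and a list of the given kind such that, for any $K$, no sequence $\overline P_n\in\cP(K)$ satisfies \eqref{eq:sim}.
\end{enumerate}
\end{corollary}

\section{Discussion}
\label{sec:dis}

For a single Cox model, agreement with the sample and fidelity to the population can be obtained together. Across adjustment sets they compete, and Theorems~\ref{thm:lower} and~\ref{thm:upper} give the exponent of the trade-off. The results have three limitations.

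\noindent\textbf{Scope of the lower bounds.}
They are worst-case and asymptotic, and the $n^{o(1)}$ factors may be large at practical sample sizes. They concern score residuals and coefficients, uniformly or in mean square over a list. They do not say that valid tests from synthetic data are impossible. We have not extended the Wald theory of \citet{liu2026} to growing $p$.

\noindent\textbf{Accuracy beyond $1/n$.}
The lower bound holds for every $\rho>0$, whereas the upper bound needs $\rho<1/2$. In particular, we have not proved that exact calibration within $\cP(K)$ is cheap when $p=o(\log n)$.

\noindent\textbf{Computation.}
The calibration in Corollary~\ref{cor:threshold}(i) is a minimum-distance projection. We do not know whether an efficient algorithm attains the same threshold.

\appendix
\section{Proofs}
\label{app:proof}

Positive constants $c,C$ may change from line to line and never depend on $n$ or $p$. We write $a\lesssim b$ for $a\le p^Cn^{o(1)}b$. Here the exponent $C$ is absolute, and the $o(1)$ term is deterministic and uniform over $Q\in\cP(K)$. Statements about the sample are understood to hold with probability tending to one.

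\subsection{Preliminary Lemmas}

\begin{lemma}[Dimension-free regularity]
\label{lem:regular}
Let $P\in\cP(K)$. For $\|b\|\le R$ and $t\in[0,1]$, we have $c\le S_P^{(0)}(b,t)\le C$ and $cI\preceq J_P(b)\preceq CI$, with constants depending only on $K$ and $R$. Moreover, with constants depending only on $K$, every $\beta_A(P)$ exists, $\|\beta_A(P)\|\le C$, and
\[
\|U_{P,A}(b)\|\ge c\min\{1,\|b-\beta_A(P)\|\}\quad\text{for all $b$ supported on $A$.}
\]
\end{lemma}

\begin{proof}
Assumption~\ref{ass:x} bounds $S_P^{(0)}$ above, and the inequality $P(Y=1)^2\le S_P^{(0)}(b,t)S_P^{(0)}(-b,t)$ then bounds it below. Hence, for a unit vector $u$, the quantity $u^\top J_P(b)u$ is within constant factors of
\begin{equation}
I_P(b)=\E\Bigl[\Delta_1\{u^\top(X_2-X_3)\}^2e^{b^\top(X_2+X_3)}\ind(Y_2\ge Y_1,\,Y_3\ge Y_1)\Bigr],
\label{eq:tri}
\end{equation}
where the three records are independent draws from $P$. Assumption~\ref{ass:x} gives $I_P(\pm b)\le C$. Cauchy--Schwarz gives $I_P(0)^2\le I_P(b)I_P(-b)$, so $I_P(b)\ge c$.

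By concavity, $\ell_P(b)\le\ell_P\{\beta(P)\}-c\|b-\beta(P)\|$ when $\|b-\beta(P)\|\ge1$. Also $\ell_P\{\beta(P)\}-\ell_P(0)\le C$. Thus $\{b:\ell_P(b)\ge\ell_P(0)\}$ lies in a ball of radius $C$, and every $\beta_A(P)$ exists in that ball. The last claim follows by integrating $J_P$ along the segment from $\beta_A(P)$ to $b$.
\end{proof}

Define $d_b(P,P')=\sup|(P-P')[\phi(X)\ind(Y\ge t,\Delta=\delta)]|$. The supremum is over $t$, $\delta$, and the functions $\phi(x)=1$, $x_j$, $e^{b^\top x}$ and $x_je^{b^\top x}$, $j\in[p]$.

\begin{lemma}[Comparison of scores]
\label{lem:compare}
If $P\in\cP(K)$ and $\|b\|\le R$, then $\|U_P(b)-U_{P'}(b)\|\le C\sqrt p\,d_b(P,P')$ for every distribution $P'$ on the sample space.
\end{lemma}

\begin{proof}
Write
\[
U_P-U_{P'}=(P-P')[\Delta X]-\int(\overline X_P-\overline X_{P'})\,dF_{P'}-\int\overline X_P\,d(F_P-F_{P'}).
\]
We claim that each coordinate of each term is at most $Cd_b$. For the second term, use
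\[
\overline X_P-\overline X_{P'}=\bigl\{S_P^{(1)}-S_{P'}^{(1)}-\overline X_{P'}(S_P^{(0)}-S_{P'}^{(0)})\bigr\}/S_P^{(0)}.
\]
For the third, integrate by parts. Each coordinate of $\overline X_P(b,\cdot)$ is continuous, with total variation at most $2S_P^{(0)}(b,0)/S_P^{(0)}(b,1)\le C$.
\end{proof}

\begin{lemma}[Properties of the example]
\label{lem:example}
The distribution $P_0=P_0^{(d)}$ satisfies Assumptions~\ref{ass:x}--\ref{ass:haz} with an absolute constant $K_0$. For $\|b\|\le R$, we have $V_{P_0}(b,t)\succeq cI$, and the coordinates of $\overline X_{P_0}(b,\cdot)$ are $C$-Lipschitz. Suppose that $A$ consists of at least $d/2$ risk factors and possibly the treatment. Then $\beta_A(P_0)$ vanishes on the treatment and takes a common value $\gamma_A$ on those risk factors, with $c\le\gamma_A\sqrt d\le C$.
\end{lemma}

\begin{proof}
We have $P_0[e^{u^\top X}]\le e^{\|u\|^2/2}$ and $P_0(Y\ge t\mid X)=\exp\{-t(1+e^{\beta_0^\top X})\}$. These give Assumptions~\ref{ass:x}, \ref{ass:y} and~\ref{ass:haz}, with $\chi(x)=|\beta_0^\top x|$, and also the Lipschitz property. The model is correctly specified, so $U_{P_0}(\beta_0)=0$.

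Let $X'$ be an independent copy of $X$, and let $u$ be a unit vector. The variable $u^\top(X-X')$ has second moment $2$ and fourth moment at most $12$. Its second moment therefore remains at least $1$ after restriction to the event that $|b^\top X|$, $|b^\top X'|$, $|\beta_0^\top X|$ and $|\beta_0^\top X'|$ are below a large constant. On this event the risk-set weights are bounded below. Hence $V_{P_0}\succeq cI$, and Assumption~\ref{ass:info} follows.

The form of $\beta_A$ follows from symmetry and uniqueness, and $\gamma_A\sqrt d\le C$ follows from Lemma~\ref{lem:regular}. That lemma also gives $\beta_0^\top U_{P_0}(0)\ge c$. By symmetry, each risk-factor coordinate of $U_{P_0}(0)$ is then at least $c/\sqrt d$. Consequently $\gamma_A>0$ and $\|\beta_A\|\ge c\|U_{P_0,A}(0)\|\ge c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower bound on the calibration cost)}

We may assume that $K\ge K_0$ and $\zeta<1/4$. Since $L\to\infty$ and $L^k\le n$, we have $k=o(\log n)$. Thus $C^k=n^{o(1)}$ and $|\Theta|\le n^2$.

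\step{Step 1: Two Banach algebras.}
For functions on $[L]^k$, let $\langle g,g'\rangle=L^{-k}\sum_rg(r)g'(r)$, with norm $|g|_2$, and let $|g|_\infty=\max_r|g(r)|$. Let $\mathcal E$ be the set of products $a(r)=\prod_{j}a_j(r_j)$ with $a_j\in\{\pm1\}^L$, so that $|\mathcal E|\le2^p$. Define
\[
|g|_\otimes=\min\Bigl\{\sum_{a\in\mathcal E}|c_a|:g=\sum_{a\in\mathcal E}c_aa\Bigr\}.
\]
This norm is submultiplicative, because $\mathcal E$ is closed under multiplication. It dominates $|g|_\infty$, with equality when $g$ depends on only one $r_j$. It also satisfies
\begin{equation}
|\langle g,g'\rangle|\le|g|_\otimes\max_{a\in\mathcal E}|\langle a,g'\rangle|.
\label{eq:dual}
\end{equation}

Every $f:\Theta\to\mathbb R$ has a unique expansion $f(r,\sigma)=\sum_{I\subseteq[k]}f_I(r)\prod_{j\in I}\sigma_j$. Put
\[
N_\infty(f)=\sum_Ik^{|I|/2}|f_I|_\infty,
\qquad
N_\otimes(f)=\sum_Ik^{|I|/2}|f_I|_\otimes,
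\]
and let $N$ denote either norm. Then $N(1)=1$ and $\max|f|\le N(f)$. Since $|I\triangle I'|\le|I|+|I'|$, we also have $N(ff')\le N(f)N(f')$. For vector-valued $f$, let $N(f)$ be the sum of the norms of the coordinates.

Write $\bar x_{jm}=(x_{jm}^++x_{jm}^-)/2$, $z_{jm}=(x_{jm}^+-x_{jm}^-)/2$ and $z_j=(z_{jm})_{m\in[L]}$. The covariate vector $w=w(x,\theta)$ of the submodel $A_\theta$ has coordinates
\[
w_0=x_0,\qquad w_{jm}=\bar x_{jm}+\sigma_jh_{r_j,m}z_{jm}.
\]
Under $P_0$, the law of $(w,Y,\Delta)$ does not depend on $\theta$. By Lemma~\ref{lem:example}, its Cox coefficient is $\beta_*=(0,\gamma,\dots,\gamma)$ with $c/k\le\gamma^2L\le C/k$. Let $S_*(t)$, $\overline w(t)$ and $V_*(t)$ be its risk-set mass, mean and covariance at $\beta_*$. The linear predictor is
\begin{equation}
\beta_*^\top w=\gamma\sum_{j,m}\bar x_{jm}+\sum_j\sigma_j\gamma h_{r_j}^\top z_j .
\label{eq:pred}
\end{equation}
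Define
\[
M(x)=\max_\theta|\beta_*^\top w|=\gamma\Bigl|\sum_{j,m}\bar x_{jm}\Bigr|+\gamma\sum_j\max_{r_j}|h_{r_j}^\top z_j|,
\qquad
H(x)=e^{\sqrt kM(x)}.
\]
As functions of $\theta$, the coordinates of $w$ have norm at most $\sqrt k\|x\|_\infty$, and $N(\beta_*^\top w)\le\sqrt kM(x)$. Hence, for every multi-index $\alpha$ and $x\in[-1,1]^p$,
\begin{equation}
N(w^\alpha e^{\beta_*^\top w})\le k^{|\alpha|/2}H(x).
\label{eq:env}
\end{equation}

For $Q\in\cP(K)$, Assumption~\ref{ass:x} and $|\Theta|\le n^2$ give $Q[e^{\sqrt{\log n}\,M}]\le n^C$. By Jensen's inequality, for each fixed $q$ and large $n$,
\begin{equation}
Q[H^q]\le e^{Cq\sqrt{k\log n}}=n^{o(1)}.
\label{eq:mom}
\end{equation}
We can therefore fix $B_n=n^{o(1)}$ such that $Q[H\ind(H>B_n)]\le n^{-2}$ for all $Q\in\cP(K)$.

\step{Step 2: The Cox equation in the algebra.}
Let $Q$ be any distribution on the sample space, possibly $P_n$, with $Q[\Delta]\ge P_0[\Delta]/2$. Define
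\begin{gather*}
G_\alpha(t)=(Q-P_0)[w^\alpha e^{\beta_*^\top w}\ind(Y\ge t)],
\qquad
e(t)=\sup_\alpha p^{-2|\alpha|}N\{G_\alpha(t)\},
\qquad
\bar e=\sup_te(t),\\
\eta=N\bigl((Q-P_0)[\Delta\{w-\overline w(Y)\}]\bigr)+\int e\,dF_Q,
\qquad
\widetilde J=\int V_*\,dF_Q,\\
\mathcal L=(Q-P_0)[\Delta\{w-\overline w(Y)\}]
-\int\frac{(Q-P_0)[\{w-\overline w(t)\}e^{\beta_*^\top w}\ind(Y\ge t)]}{S_*(t)}\,F_Q(dt).
\end{gather*}
We claim that there is an absolute constant $C_1$ with the following property. If $\bar e+\eta\le p^{-C_1}$, then all the coefficients $\beta_{A_\theta}(Q)$ exist, and $u_Q(\theta)=\beta_{A_\theta}(Q)-\beta_*$, written in the coordinates of $w$, satisfies
\begin{equation}
N(u_Q)\le p^{C_1}\eta,
\qquad
N(u_Q-\widetilde J^{-1}\mathcal L)\le p^{C_1}\eta(\bar e+\eta).
\label{eq:algebra}
\end{equation}

The argument rests on two facts. The event-time measure $F_Q$ does not depend on $\theta$. Neither do the moments
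\[
\mu_\alpha(t)=P_0[w^\alpha e^{\beta_*^\top w}\ind(Y\ge t)]/S_*(t)\in[-1,1].
\]
For $u:\Theta\to\mathbb R^{d+1}$ with $N(u)\le R\le p^{-2}$, define
\begin{align*}
E(u,t)&=\sum_\alpha\frac{u^\alpha}{\alpha!}\Bigl(\mu_\alpha+\frac{G_\alpha}{S_*}\Bigr)-1,\\
\Gamma_i(u,t)&=\sum_\alpha\frac{u^\alpha}{\alpha!}\Bigl(\mu_{\alpha+1_i}-\overline w_i\mu_\alpha+\frac{G_{\alpha+1_i}-\overline w_iG_\alpha}{S_*}\Bigr),
\end{align*}
where $1_i$ is the $i$th unit multi-index. These series converge absolutely, since $\sum_\alpha p^{2|\alpha|}N(u^\alpha)/\alpha!\le e^{p^2R}$. At each $\theta$, the risk-set mean of the submodel $A_\theta$ under $Q$ at $\beta_*+u(\theta)$ equals $\overline w+\Gamma(1+E)^{-1}$.

Termwise estimates on the ball $N(u)\le R$ show that $E$ and $\Gamma$ are $p^C$-Lipschitz in $u$, and that
\[
N(E)+N(\Gamma)\le p^C\{N(u)+e(t)\}.
\]
The $\mu$-part of $\Gamma$ has no constant term, and its linear term is $V_*u$. So $\Gamma(u,t)-V_*u$ has Lipschitz constant at most $p^C(R+\bar e)$. When $p^C(R+\bar e)\le1/2$, the Neumann series gives $N\{(1+E)^{-1}\}\le2$.

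Now use $\Gamma(1+E)^{-1}=\Gamma-\Gamma E(1+E)^{-1}$ and $P_0[\Delta\{w-\overline w(Y)\}]=0$. The scores at $\beta_*+u$, as a function of $\theta$, take the form
\[
\mathcal L-\widetilde Ju+\mathcal R(u),
\qquad
N\{\mathcal R(0)\}\le p^C\bar e\eta,
\qquad
\operatorname{Lip}(\mathcal R)\le p^C(R+\bar e).
\]
Also $N(\mathcal L)\le p^C\eta$, and $\widetilde J\succeq cI$ by Lemma~\ref{lem:example}. Take $R=p^{C'}\eta$ with $C'$ large, and then take $C_1$ larger. The map $u\mapsto\widetilde J^{-1}\{\mathcal L+\mathcal R(u)\}$ is then a contraction of the ball into itself. Its fixed point solves every score equation and satisfies \eqref{eq:algebra}. The bound on $\operatorname{Lip}(\mathcal R)$ shows that each information matrix is nonsingular at the solution, so the solution is the unique maximizer. This proves the claim.

Let $\tau_Q(\theta)$ denote the treatment coefficient of $Q$ in the submodel $A_\theta$. Let $T_Q=(\tau_Q)_{[k]}$ be the top coefficient of its expansion, a function on $[L]^k$.

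\step{Step 3: The tensor of a faithful generator.}
Put $W=p^{-C_0}n^{-\zeta}\sqrt{L^k/n}$. We shall take $c_0\le1/(4C_0)$, so that $n^{-1}\le W\le p^{-C_0}n^{-\zeta}$. Suppose that $Q\in\cP(K)$ has $W_1(Q,P_0)\le W$. Couple $(X,Y,\Delta)\sim P_0$ and $(X',Y',\Delta')\sim Q$ optimally.

The function $M$ is a seminorm with $M(x)\le C\|x\|$. Differentiating $w^\alpha e^{\beta_*^\top w}$ along the segment from $X$ to $X'$, and using \eqref{eq:env}, gives
\[
e(t)\le\E\Bigl[\bigl\{C\sqrt k\|X-X'\|+|\ind(Y\ge t)-\ind(Y'\ge t)|\bigr\}\{H(X)+H(X')\}\Bigr].
\]
Let $\pi(t)=\E|\ind(Y\ge t)-\ind(Y'\ge t)|$. Truncating $H$ at $B_n$ yields $e(t)\lesssim W+\pi(t)$. We have $\int_0^1\pi(t)\,dt=\E|Y-Y'|\le W$. If the two indicators differ, then for any $v>0$ either $|Y-Y'|>v$ or $\min(Y,Y')\in[t-v,t)$. Hence $\pi(t)\le W/v+2Kv$, and so $\pi(t)\le C\sqrt W$.

Since $F_Q(dt)\le K\,dt$ and $\overline w$ is Lipschitz, it follows that $\eta\lesssim W$ and $\bar e\lesssim\sqrt W$. Also $|Q[\Delta]-P_0[\Delta]|\le W$. For $C_0$ large, Step~2 applies with $N=N_\otimes$ and gives
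\begin{equation}
|T_Q|_\otimes\le k^{-k/2}N_\otimes(u_Q)\lesssim k^{-k/2}W .
\label{eq:generator}
\end{equation}

\step{Step 4: The tensor of the original sample.}
Now take $Q=P_n$ and $N=N_\infty$. For $q\ge2$ and any function $f$ of a record,
\[
\Bigl\|\sup_t\bigl|(P_n-P_0)[f\ind(Y\ge t)]\bigr|\Bigr\|_{L^q}\le C_qn^{-1/2}\|f\|_{L^q(P_0)} .
\]
To see this, symmetrize, order the records by $Y$, and apply the inequalities of L\'evy and Khintchine. We use this bound for each coefficient $k^{|I|/2}(w^\alpha e^{\beta_*^\top w})_I(r)$. By \eqref{eq:env} and $\sum_\alpha(\sqrt k/p^2)^{|\alpha|}\le2$,
\[
\|\bar e\|_{L^q}\le2C_q2^kL^{k/q}n^{-1/2}\|H\|_{L^q(P_0)} .
\]
As $q$ is arbitrary, \eqref{eq:mom} gives $\bar e\lesssim n^{-1/2}$. The same argument gives $\eta\lesssim n^{-1/2}$. For $c_0$ small, Step~2 applies, and the remainder in \eqref{eq:algebra} is $\lesssim n^{-1}$.

The treatment is independent of all other variables. Therefore $\overline w_0=0$, and the treatment row of $\widetilde J$ is $(P_n[\Delta],0,\dots,0)$. Consequently
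\[
(\widetilde J^{-1}\mathcal L)_0=\frac{P_n[\Delta X_0]}{P_n[\Delta]}-\frac1n\sum_{i=1}^nX_{i0}\,\omega_i\,e^{\beta_*^\top w(X_i,\theta)},
\qquad
\omega_i=\frac1{P_n[\Delta]}\int_{[0,Y_i]}\frac{dF_{P_n}}{S_*}.
\]
The weights $\omega_i$ do not depend on the treatments. They lie in $[0,C]$, and $\omega_i\ge c$ if $Y_i=1$. By \eqref{eq:pred}, the top coefficient of this expression is
\[
T(r)=-\frac1n\sum_{i=1}^nX_{i0}\,\omega_i\,\phi_r(X_i),
\qquad
\phi_r(x)=\prod_{j=1}^ke^{\gamma\sum_m\bar x_{jm}}\sinh(\gamma h_{r_j}^\top z_j).
\]
We conclude that
\begin{equation}
|T_{P_n}-T|_\infty\lesssim k^{-k/2}n^{-1}.
\label{eq:sample}
\end{equation}

\step{Step 5: Size and spread of the random tensor.}
The $k$ factors of $\phi_r$ are independent. For a single pair of risk factors, $\E e^{2\gamma\bar x}=\cosh^2\gamma$ and $\E e^{2\gamma(\bar x\pm z)}=\cosh2\gamma$. Consider two Hadamard rows that agree in $v$ positions. The expected product of the two corresponding factors is
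\[
\tfrac12\bigl\{(\cosh2\gamma)^v(\cosh\gamma)^{2(L-v)}-(\cosh2\gamma)^{L-v}(\cosh\gamma)^{2v}\bigr\}.
\]
For distinct rows $v=L/2$, and this vanishes. For equal rows it is at most $e^{2\gamma^2L}-1\le C/k$. Hence the $\phi_r$ are orthogonal in $L^2(P_0)$, with common second moment $s^2\le(C/k)^k$.

We first bound $|T|_2$ from below. Since $\sum_{r_j}(h_{r_j}^\top z_j)^2=L\|z_j\|^2$,
\[
L^{-k}\sum_r\phi_r(x)^2\ge e^{2\gamma\sum_{j,m}\bar x_{jm}}\prod_j\gamma^2\|z_j\|^2 .
\]
Each $\|z_j\|^2$ is binomial with parameters $L$ and $1/2$, so all of them are at least $L/2$ with probability at least $2^{-k}$. Given $z$, the variable $\beta_0^\top X=\sqrt{2/d}\sum_{j,m}\bar x_{jm}$ is centered with variance at most $2$. The event $\{|\beta_0^\top X|\le2,\,Y=1\}$ thus has conditional probability at least $c$. Because $n2^{-k}\to\infty$, at least $cn2^{-k}$ records have all these properties. Expanding $|T|_2^2$ as a double sum over records, we find that its diagonal part is at least $(c/k)^k/n$.

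The treatments are independent signs, so the off-diagonal part has second moment at most
\[
Cn^{-2}L^{-2k}\sum_{r,r'}P_0[\phi_r\phi_{r'}]^2=Cn^{-2}L^{-k}s^4 .
\]
As $L\to\infty$, this part is negligible. Therefore, for an absolute constant $c_1>0$,
\begin{equation}
|T|_2\ge(c_1/k)^{k/2}n^{-1/2}.
\label{eq:size}
\end{equation}

Next, for $a\in\mathcal E$ let $\phi_a=L^{-k}\sum_ra(r)\phi_r$. Then $P_0[\phi_a^2]=L^{-k}s^2$, and $|\phi_a|\le k^{-k/2}H$ by \eqref{eq:env}. All records have $H(X_i)\le B_n$. Bernstein's inequality for the truncated variables, with a union bound over $\mathcal E$, gives
\[
\max_a\sum_i\phi_a(X_i)^2\le2nL^{-k}s^2+Ck^{-k}B_n^2(p+\log n)\lesssim k^{-k}nL^{-k},
\]
where we used $L^k\le n$. Now condition on everything except the treatments. Hoeffding's inequality and a second union bound give
\begin{equation}
\max_{a\in\mathcal E}|\langle a,T\rangle|\lesssim k^{-k/2}(nL^k)^{-1/2}.
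\label{eq:spread}
\end{equation}

\step{Step 6: Conclusion.}
The events \eqref{eq:sample}--\eqref{eq:spread} do not involve $Q$. Let $Q\in\cP(K)$, and suppose that $\tau_Q-\tau_{P_n}$ has root mean square at most $\frac14(c_1/k)^{k/2}n^{-1/2}$. By Lemma~\ref{lem:regular}, either hypothesis of the theorem implies this when $c$ is small enough. By Parseval's identity in $\sigma$, the same number bounds $|T_Q-T_{P_n}|_2$.

For $c_0$ small, \eqref{eq:sample} and \eqref{eq:size} then give $|T_Q-T|_2\le|T|_2/2$. Hence $\langle T_Q,T\rangle\ge|T|_2^2/2$. Combining this with \eqref{eq:dual}, \eqref{eq:size} and \eqref{eq:spread}, we obtain
\[
k^{-k/2}\sqrt{L^k/n}\lesssim|T_Q|_\otimes .
\]
If $W_1(Q,P_0)\le W$, then \eqref{eq:generator} gives $1\le p^{C-C_0}n^{-\zeta+o(1)}$, where $C$ does not depend on $C_0$. This is false for $C_0\ge C$ and large $n$. \qed

\subsection{Proof of Corollary~\ref{cor:levels} (Three levels of accuracy)}

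Take $P_0=P_0^{(kL)}$ and $\cA=\cA_{k,L}$, with $2kL+1\le p$ and $L^k\le n$. The list has $(2L)^k\le n^{1+o(1)}$ members. Discarding the unused covariates preserves $c_n$ and does not increase $W_1$. By Lemma~\ref{lem:regular}, it maps $\cP(K)$ into a class with a larger fixed constant. So Theorem~\ref{thm:lower} applies with $2kL+1$ in place of $p$.

For (i), take $0<\rho'<\min\{\rho,1/(2\kappa-2)\}$ and $k=\lfloor2\rho'\log n/\log\log n\rfloor$. Let $L$ be the largest power of two with $2kL+1\le(\log n)^\kappa$. For large $n$,
\[
L^k=n^{2\rho'(\kappa-1)+o(1)}\le n,
\qquad
(c/k)^{k/2}=n^{-\rho'+o(1)}\ge n^{-\rho}.
\]
The claim follows when $\rho'$ is close enough to its upper limit.

For (ii), let $L$ be the largest power of two below $\min\{p/(4\log n),\log n\}$, and let $k=\lfloor\log n/\log L\rfloor$. Then $L^k\ge n/L$ and $2kL+1=n^{o(1)}$.

For (iii), fix an integer $k>\max\{1/a,\,1/c_0,\,2C_0/\zeta\}$, and let $L$ be the largest power of two not exceeding $n^{1/k}$. Then $L^k\ge2^{-k}n$ and $(2kL+1)^{C_0}=o(n^{\zeta/2})$. The tolerance $(c/k)^{k/2}$ is a constant. \qed

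\subsection{Proof of Theorem~\ref{thm:upper} (Upper bound on the calibration cost)}

Here $p=n^{o(1)}$. Put $\lambda=\max\{1,\kappa-1\}$, so that $2\rho\lambda<1$. We construct $\overline P\in\cP(K')$ with
\[
c_n(\overline P;\cA)\lesssim n^{-1/2-\rho},
\qquad
W_1(\overline P,P_0)\lesssim n^{\rho(\kappa-1)-1/2}.
\]
The theorem follows by applying this with a slightly larger $\rho$.

\step{Step 1: Truncation.}
There is $t_n=o(\log n)$ such that the event
\[
\Bigl\{\chi(X)\le t_n,\ \max_{A\in\cA}|\beta_A(P_0)^\top X|\le t_n\Bigr\}
\]
has $P_0$-probability at least $1-n^{-3}$. For polynomial lists, take $t_n=(\log n)^{2/3}$ and use a union bound. If $\kappa<2$, add $C\sqrt p$ to this value. Let $P$ be $P_0$ conditioned on this event. By coupling, we may suppose that the sample is drawn from $P$.

Let $\mathcal N$ consist of the origin and the balls of radius $p^{-1/2}$ about the vectors $\beta_A(P_0)$, $A\in\cA$. Let $\Phi$ be the set of functions $e^{b^\top x}$ and $x_je^{b^\top x}$ with $b\in\mathcal N$. For these $b$ we have $\|b\|\le C$, and $e^{|b^\top X|}\le n^{o(1)}$ almost surely under $P$.

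\step{Step 2: A polynomial ridge kernel.}
Let $\nu$ be a measure bounded by the covariate law of $P$, and let $n^{-1}\le\epsilon\le1$. Let $k\ge1$ be the least integer with $k!\ge\epsilon^{-2}$. Then $k=O(\log n/\log\log n)$ and $k!\le k\epsilon^{-2}$. Define
\[
\Psi(x)=\Bigl(\frac{x^{\otimes j}}{\epsilon\,j!}\Bigr)_{j=0}^k,
\qquad
\Sigma=\nu[\Psi\Psi^\top],
\qquad
G(x,x')=\Psi(x)^\top(\Sigma+I)^{-1}\Psi(x'),
\]
and put $G\phi(x)=\int G(x,x')\phi(x')\,\nu(dx')$.

For $j\le k$ we have $(\log n)^j/j!\le(e\log n/k)^k=n^{o(1)}$, and hence $(p+k)^j\lesssim(j!)^\kappa$. Since $G(x,x)\le\|\Psi(x)\|^2\le\epsilon^{-2}\sum_{j\le k}p^j/(j!)^2$, it follows that
\begin{equation}
\int G(x,x')^2\,\nu(dx')\le G(x,x)\lesssim\epsilon^{-2\lambda}.
\label{eq:leverage}
\end{equation}
On average the diagonal is bounded by the dimension of the polynomial space:
\begin{equation}
\int G(x,x)\,\nu(dx)\le\operatorname{rank}\Sigma\le\binom{p+k}{k}\lesssim\epsilon^{-2(\kappa-1)}.
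\label{eq:trace}
\end{equation}

For $\phi\in\Phi$, write its Taylor polynomial of degree $k$ as $a_0^\top\Psi$. Then $\|a_0\|\le C^k\epsilon$, and
\[
|\phi(x)-a_0^\top\Psi(x)|\le e^{|b^\top x|}\min\{1,|b^\top x|^k/k!\}.
\]
By Assumption~\ref{ass:x}, the $L^2(\nu)$ norm of this remainder is at most $(C\sqrt k)^k/k!\lesssim\epsilon$. Now $G\phi=\hat a^\top\Psi$, where $\hat a$ minimizes $\mathcal D(a)=\|\phi-a^\top\Psi\|_{L^2(\nu)}^2+\|a\|^2$. Moreover,
\[
\mathcal D(\hat a)+(\hat a-a_0)^\top(\Sigma+I)(\hat a-a_0)=\mathcal D(a_0)\lesssim\epsilon^2 .
\]
By Cauchy--Schwarz, $|(\hat a-a_0)^\top\Psi(x)|\lesssim\epsilon\,G(x,x)^{1/2}$. We conclude that
\begin{equation}
\|\phi-G\phi\|_{L^2(\nu)}\lesssim\epsilon,
\qquad
\|\phi-G\phi\|_{L^\infty(P)}\lesssim\epsilon^{1-\lambda}.
\label{eq:approx}
\end{equation}

\step{Step 3: Construction.}
Cut $[0,1)$ into $\lceil e^{t_n}\rceil$ equal intervals. A \emph{cell} $O$ is one of these intervals together with a value of $\delta$, or else the point $(y,\delta)=(1,0)$. There are $n^{o(1)}$ cells. Let $m_O$ be the uniform probability on $O$, and let $\nu_O(dx)=P\{X\in dx,(Y,\Delta)\in O\}$.

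Given $X=x$, the density of $(Y,\Delta)$ for $y<1$ is $\lambda_\delta(y\mid x)\exp\{-\int_0^y(\lambda_0+\lambda_1)\}$. It varies by a factor of at most $e^{2t_n+2}$ within a cell. So on each cell, $P$ and $\nu_O\otimes m_O$ agree up to factors $n^{o(1)}$.

Let $l_1=\lceil\log_2n^{2\rho}\rceil$. Let $\psi(y,\delta)$ range over the cell indicators, which have depth $l=0$, and over the Haar wavelets of depths $0\le l<l_1$ on the interval cells. The wavelets take values in $\{0,\pm1\}$, so that $m_O[\psi^2]=2^{-l}$. For $\psi$ of depth $l$ in the cell $O$, and for $g\ge0$,
\begin{equation}
P[\psi^2g(X)]\lesssim2^{-l}\nu_O[g].
\label{eq:local}
\end{equation}
Let $G_\psi$ be the kernel of Step~2 with $\nu=\nu_O$ and $\epsilon=\epsilon_l\coloneqq2^{l/2}n^{-\rho}$. Finer time scales thus use polynomials of lower degree. Define the function $g_\psi(x)=(P_n-P)[\psi(Y,\Delta)G_\psi(x,X)]$ and the signed measure
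\[
Q=P+\sum_\psi2^lg_\psi(x)\psi(y,\delta)\,(\nu_O\otimes m_O).
\]
The functions $\psi$ are orthogonal and the kernels are symmetric. Therefore
\begin{equation}
(Q-P_n)[\phi\psi]=(P_n-P)[\psi\,(G_\psi\phi-\phi)].
\label{eq:identity}
\end{equation}

\step{Step 4: Positivity and accuracy.}
Bernstein's inequality gives
\begin{equation}
|(P_n-P)[f]|\lesssim n^{-1/2}\|f\|_{L^2(P)}+n^{-1}(1+\|f\|_{L^\infty(P)})
\label{eq:bern}
\end{equation}
simultaneously for all the functions $f$ used below. Indeed, these are indexed by polynomially many labels and by $b$, $x$ and $t$. They are Lipschitz in $b$ and $x$, with constants polynomial in $n$, and a net of polynomially small mesh has log-cardinality $O(p\log n)=n^{o(1)}$. For $t$, use a grid of mesh $n^{-3}$, no interval of which contains two observed times below $1$.

Note that $2^l\epsilon_l^{-2\lambda}\le n^{2\rho\lambda}\le n$. By \eqref{eq:leverage}, \eqref{eq:local} and \eqref{eq:bern},
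\[
2^l\sup_x|g_\psi(x)|\lesssim(2^l\epsilon_l^{-2\lambda}/n)^{1/2}+2^l\epsilon_l^{-2\lambda}/n\lesssim n^{\rho\lambda-1/2}.
\]
Each point lies in the support of $O(\log n)$ functions $\psi$. Hence $|dQ/dP-1|\lesssim n^{\rho\lambda-1/2}$, and in particular $Q$ is a positive measure.

Similarly, \eqref{eq:approx}--\eqref{eq:bern} give, for all $\phi\in\Phi$,
\[
|(Q-P_n)[\phi\psi]|\lesssim n^{-1/2}2^{-l/2}\epsilon_l+n^{-1}\epsilon_l^{1-\lambda}\lesssim n^{-1/2-\rho}.
\]
The indicator $\ind(Y\ge t,\Delta=\delta)$ is a combination of $n^{o(1)}$ functions $\psi$, with coefficients bounded by one, plus a bounded remainder $\varrho$. The remainder is supported on a single interval of depth $l_1$ and has uniform mean zero there. Thus $(Q-P)[\phi\varrho]=0$, while \eqref{eq:bern} gives $|(P_n-P)[\phi\varrho]|\lesssim n^{-1/2-\rho}$.

Taking $\phi=1$ shows that $|Q[1]-1|\lesssim n^{-1/2-\rho}$. The probability measure $\overline P=Q/Q[1]$ therefore satisfies
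\begin{equation}
\sup_{b\in\mathcal N}d_b(\overline P,P_n)\lesssim n^{-1/2-\rho}.
\label{eq:match}
\end{equation}

\step{Step 5: The Wasserstein distance.}
By \eqref{eq:leverage}, \eqref{eq:trace} and \eqref{eq:local},
\[
\E\,\nu_O[|g_\psi|]\le\bigl(\E\,\nu_O[g_\psi^2]\bigr)^{1/2}\lesssim n^{-1/2}\epsilon_l^{-(\kappa-1)}\le n^{\rho(\kappa-1)-1/2}.
\]
Let $f$ be $1$-Lipschitz, shifted so that $|f|\le C\sqrt p$. For each $x$, the quantity $2^l|m_O[f(x,\cdot)\psi]|$ is at most $2^{-l}$ if $\psi$ is a wavelet, and at most $C\sqrt p$ if $\psi$ is an indicator. Thus
\[
|(Q-P)[f]|\le C\sqrt p\sum_\psi2^{-l}\nu_O[|g_\psi|].
\]
The right side does not depend on $f$. A cell has at most $2^l$ wavelets of depth $l$, so $\sum_\psi2^{-l}=n^{o(1)}$. By Markov's inequality, the right side is $\lesssim n^{\rho(\kappa-1)-1/2}$. Normalization and truncation add only $\lesssim n^{-1/2-\rho}$. Kantorovich duality now gives the required bound on $W_1(\overline P,P_0)$.

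\step{Step 6: Regularity and the score residual.}
We have $d\overline P/dP_0\le2$ and $d_{\mathrm{TV}}(\overline P,P_0)\le n^{-c}$. So $\overline P$ satisfies Assumptions~\ref{ass:x} and~\ref{ass:y} with the constant $2K$. In the notation of \eqref{eq:tri},
\[
2u^\top J_{\overline P}(0)u\ge I_{\overline P}(0)\ge I_{P_0}(0)-Cpn^{-c}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:compare}, $U_{\overline P}-U_{P_0}\to0$ uniformly on the unit sphere about $\beta(P_0)$. On that sphere $\{b-\beta(P_0)\}^\top U_{P_0}(b)\le-c$, so $\beta(\overline P)$ exists and lies inside it. Hence $\overline P\in\cP(K')$.

Likewise, \eqref{eq:bern} and Lemma~\ref{lem:compare} give $\sup_{b\in\mathcal N}\|U_{P_n}(b)-U_{P_0}(b)\|\lesssim n^{-1/2}$. If $b$ is supported on $A$ and $\|b-\beta_A(P_0)\|=p^{-1/2}$, then $\{b-\beta_A(P_0)\}^\top U_{P_0}(b)\le-c/p$. It follows that the set of maximizers of $\ell_{P_n}$ in the submodel $A$ is nonempty and lies in $\mathcal N$. It is a single point, because an analytic function that is constant on a segment is constant on the whole line. Since $U_{P_n,A}\{\beta_A(P_n)\}=0$, Lemma~\ref{lem:compare} and \eqref{eq:match} give $c_n(\overline P;\cA)\lesssim n^{-1/2-\rho}$. \qed

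\subsection{Proof of Proposition~\ref{prop:all} (An obstruction for the list of all submodels)}

Take $d=\lfloor(\log n)^\kappa/3\rfloor$ and discard the unused covariates, as in the proof of Corollary~\ref{cor:levels}.

\step{Step 1: One patient moves an estimate.}
Some record has $Y_i=1$ and at least $d/2$ risk factors equal to $+1$. Let $A$ be the set of its risk factors that equal $+1$. We may suppose that $\hat b=\beta_A(P_n)$ exists, since otherwise $c_n=\infty$. The record belongs to every risk set, so $S^{(0)}_{P_n}(\hat b,t)\ge n^{-1}\exp(\sum_j\hat b_j)$. Therefore
\[
0\le\ell_{P_n}(0)\le\ell_{P_n}(\hat b)\le\hat b^\top P_n[\Delta X]-P_n[\Delta]\Bigl(\sum_j\hat b_j-\log n\Bigr).
\]
Since $\|P_n[\Delta X]\|\le2$ and $P_n[\Delta]\ge c$, we get $\sum_j\hat b_j\le\log n+C\|\hat b\|$. By Lemma~\ref{lem:example}, the coordinates of $\beta_A(P_0)$ sum to at least $c\sqrt d$. As $\sqrt d/\log n\to\infty$, it follows that $\|\hat b-\beta_A(P_0)\|\ge c$.

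\step{Step 2: A faithful generator cannot follow it.}
Let $Q\in\cP(K)$ have $W_1(Q,P_0)\le n^{-\zeta}$. Under an optimal coupling, $\E\|X-X'\|^2\le2\sqrt p\,n^{-\zeta}$. As in Step~3 of the proof of Theorem~\ref{thm:lower}, the indicators $\ind(Y\ge t,\Delta=\delta)$ of the two records differ with probability at most $Cn^{-\zeta/2}$. Cauchy--Schwarz and Assumption~\ref{ass:x} give $d_b(Q,P_0)\lesssim n^{-\zeta/4}$ for $\|b\|\le C$.

By Lemmas~\ref{lem:regular} and~\ref{lem:compare}, $\|\beta_A(Q)-\beta_A(P_0)\|\to0$ uniformly in $A$ and $Q$. The last claim of Lemma~\ref{lem:regular} then gives $\|U_{Q,A}(\hat b)\|\ge c$. \qed

\subsection{Proof of Corollary~\ref{cor:threshold} (Sharp thresholds)}

For (i), we may assume $\kappa\ge1$, since $\kappa^*>1$. The inequality $\kappa<1/(2\rho)$ is equivalent to $\rho(\kappa-1)-1/2<-\rho$. Theorem~\ref{thm:upper} therefore gives $\cC_n(r_n;\cA,K')\le r_n$. Let $\overline P_n$ minimize $W_1(Q,\widehat P_n)$, to within $1/n$, over the distributions $Q\in\cP(K')$ with $c_n(Q;\cA)\le r_n/\sqrt n$. If there are none, choose any member of $\cP(K')$. By the triangle inequality,
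\[
W_1(\overline P_n,P_0)\le2W_1(\widehat P_n,P_0)+\cC_n(r_n;\cA,K')+n^{-1}=O_p(r_n).
\]

For (ii), first let $\kappa>1/(2\rho)$. Choose $0<\rho'<\rho$ and $\zeta>0$ such that $\min\{0,\rho'(\kappa-1)-1/2\}-\zeta>-\rho$. Take the distribution and the list given by Corollary~\ref{cor:levels}(i) for $\rho'$; their construction does not depend on $K$. The first condition in \eqref{eq:sim} implies that $c_n(\overline P_n;\cA)\le n^{-1/2-\rho'}$. Then $W_1(\overline P_n,P_0)/r_n\to\infty$ in probability, which contradicts the second condition. The same conclusion holds for the list of all submodels, because it contains this list. The remaining case, the list of all submodels with $\kappa>2$, is Proposition~\ref{prop:all} with $\zeta=\rho/2$. \qed

\end{document}
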